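# Breaking a Consensus Ranking: A Short Proof, General Metrics and Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

A consensus ranking is only useful if a small share of corrupted preferences cannot move it far. Goibert, Calauzènes, Irurozki and Clémençon (2023) measured this stability by a *breakdown function*, and their main theorem bounds that function from above, for the Kemeny median, by an explicit min-max ratio. In this paper, we give a simpler proof. We move probability mass directly from the median to the ranking that attains the minimum. The corrupted distribution then splits into two terms, one handled by the definition of the ratio and the other by the triangle inequality. The argument uses nothing about permutations, so the theorem holds for every metric, with the same hypothesis and the same bound, however ties between medians are broken. We also prove the companion lower bound and observe that it is always tight within a factor of two.

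## 1. Introduction

Systems that aggregate votes, reviews or search results have to cope with inputs that are wrong or dishonest. In *Consensus Ranking*, the aggregate is a ranking at minimal expected distance from the data (Kemeny, 1959), and *Robust Statistics* (Huber, 1964) asks how much contamination such a summary can withstand. For medians in Euclidean space, the classical answer rests on the triangle inequality (Lopuhaä & Rousseeuw, 1991). The set of rankings is bounded, so the relevant quantity there is the budget needed to displace the median by a given amount. Goibert et al. (2023) bounded this budget from above for the Kemeny median and from below for general medians. An empirical version has since been used for decentralized aggregation by Le Caillec et al. (2026).

The original proof of the upper bound, which is the only one we know of, sends mass to the *reverse* of the median and determines the budgets for which this attack succeeds. We send the mass to the ranking that the adversary aims at. This idea comes from social choice: Fitzsimmons & Hemaspaandra (2021, Observation 6) noted that manipulators of the Kemeny rule can do no better than to vote for the consensus they want. Adding up comparisons made on separate parts of an electorate is also classical, as it underlies the consistency property of Young & Levenglick (1978). What we contribute is a decomposition of the attack from which the bound of Goibert et al. can be read off. None of these earlier results is invoked in our proofs.

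Section 2 sets up the problem and lists the contributions. Section 3 proves the bounds, and Section 4 compares the two attacks on small examples.

## 2. Framework and Problem Statement

We write $\mathfrak S_n$ for the set of rankings of $n\ge2$ items, $\mathcal M^1_+(\mathfrak S_n)$ for the probability distributions on it, and $\mathbb 1_\sigma$ for the point mass at $\sigma$.

### 2.1. Ranking Medians

Let $d$ be a metric on $\mathfrak S_n$. The *loss* of a ranking $\sigma$ under a possibly signed measure $\mu$ is
$$L_\mu(\sigma)=\sum_{\pi\in\mathfrak S_n}\mu(\pi)\,d(\pi,\sigma).$$
It is linear in $\mu$. A *median* of a distribution $q$ is a minimizer of $L_q$. Kemeny medians correspond to the Kendall tau distance $d_\tau$, the fraction of item pairs on which two rankings disagree.

Throughout, $T$ is any map that assigns to each distribution one of its medians. The uncorrupted distribution is $p$, and $\sigma^\star=T(p)$.

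### 2.2. Robust Statistics

Displacement is measured by a metric $m$, which may differ from $d$. Given a level $\delta$, we call a ranking $\sigma$ *far* if $m(\sigma^\star,\sigma)\ge\delta$, and *near* otherwise.

**Definition 2.1** (Breakdown function; Goibert et al., 2023).
$$\varepsilon^\star_{m,p,T}(\delta)=\inf\big\{\|p-q\|_1 \;:\; q\in\mathcal M^1_+(\mathfrak S_n),\ T(q)\text{ is far}\big\}.$$

We assume that a far ranking exists, since otherwise this function and the quantities $\varepsilon^\pm$ below are all infinite. At $\delta=0$ the function vanishes and there are no near rankings, so upper bounds are stated for $\delta>0$.

**Normalization.** Total variation is taken to be $\|p-q\|_1$, as in the proofs of Goibert et al. (2023, Appendix C). The other usual convention, $\frac12\|p-q\|_1$, halves the breakdown function. Our upper bound is therefore the stronger of the two possible readings, while the lower bound has to be halved under the other convention.

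### 2.3. Challenges and Contributions

The original proof is elementary, and proceeds in three steps.

1. It introduces the reverse $\sigma^{\rm rev}$ of $\sigma^\star$ and the family of attacks $\bar q_\varepsilon=p-\frac\varepsilon2\mathbb 1_{\sigma^\star}+\frac\varepsilon2\mathbb 1_{\sigma^{\rm rev}}$.
2. It evaluates their losses through the antipodal identity $d_\tau(\sigma^{\rm rev},\cdot)=1-d_\tau(\sigma^\star,\cdot)$.
3. It solves for the successful values of $\varepsilon$ by a chain of six equivalences.

This route depends on the geometry of the Kendall tau, and the attack can fail for other metrics (Section 4.1). It also treats a tie as a success, although every admissible $\bar q_\varepsilon$ may retain a near median (Section 4.2).

**Contribution 1.** We prove the upper bound by checking a single attack with one triangle inequality (Theorem 3.1). The reverse ranking, the antipodal identity and the description of the successful budgets all disappear. The proof covers every metric and every tie-breaking rule.

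**Contribution 2.** The same choice of target gives an upper bound with no condition on $p$, which is within a factor of two of the lower bound (Proposition 3.3).

## 3. Robustness - Breakdown Function for Ranking Medians

### 3.1. Upper Bound

The case $d=d_\tau$ of the following statement is the theorem of Goibert et al. (2023, Section 3.1).

**Theorem 3.1.** *Let $d=m$ be any metric on $\mathfrak S_n$, let $p\in\mathcal M^1_+(\mathfrak S_n)$ and $\delta>0$, and set*
$$\varepsilon^+(\delta)=\min_{\sigma\text{ far}}\ \max_{\nu\text{ near}}\ \frac{L_p(\sigma)-L_p(\nu)}{d(\sigma^\star,\sigma)-d(\sigma^\star,\nu)}.$$
*If $\varepsilon^+(\delta)\le2p(\sigma^\star)$, then $\varepsilon^\star_{d,p,T}(\delta)\le\varepsilon^+(\delta)$.*

*Proof.* Let $\sigma$ attain the minimum $\varepsilon=\varepsilon^+(\delta)$. The denominators are positive, and the choice $\nu=\sigma^\star$ shows that $\varepsilon\ge0$. The hypothesis allows us to move mass $\varepsilon/2$ from $\sigma^\star$ to $\sigma$, which gives the distribution
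$$q=\big(p-\varepsilon\mathbb 1_{\sigma^\star}\big)+\tfrac\varepsilon2\big(\mathbb 1_{\sigma^\star}+\mathbb 1_\sigma\big).$$
Under each of the two bracketed measures, the loss of $\sigma$ is at most that of any near $\nu$:
$$\begin{aligned}
L_p(\sigma)-\varepsilon\, d(\sigma^\star,\sigma)&\le L_p(\nu)-\varepsilon\, d(\sigma^\star,\nu)&&\text{(definition of }\varepsilon),\\
d(\sigma^\star,\sigma)&\le d(\sigma^\star,\nu)+d(\sigma,\nu)&&\text{(triangle inequality)}.
\end{aligned}$$
Hence $L_q(\sigma)\le L_q(\nu)$. Since $d(\sigma,\nu)>0$, this becomes strict when $q$ is replaced by $q_t=(1-t)q+t\mathbb 1_\sigma$ with $0<t\le1$. So every median of $q_t$ is far, and $\|p-q_t\|_1\le\varepsilon+2t$. Let $t\to0$. $\square$

### 3.2. Lower Bound

For completeness, we include the other half of the estimate of Goibert et al. The argument is their application of Hölder's inequality, written directly.

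**Theorem 3.2.** *For all metrics $d,m$ on $\mathfrak S_n$, all $p\in\mathcal M^1_+(\mathfrak S_n)$ and all $\delta\ge0$, we have $\varepsilon^\star_{m,p,T}(\delta)\ge\varepsilon^-(\delta)$, where*
$$\varepsilon^-(\delta)=\min_{\sigma\text{ far}}\ \max_{\nu\ne\sigma}\ \frac{L_p(\sigma)-L_p(\nu)}{\max_{\pi}\,[d(\pi,\sigma)-d(\pi,\nu)]}.$$
*Moreover, the denominator equals $d(\sigma,\nu)$.*

*Proof.* We have $|d(\pi,\sigma)-d(\pi,\nu)|\le d(\sigma,\nu)$ for all $\pi$, and taking $\pi=\nu$ identifies the denominator. If $\sigma=T(q)$ is far, then every $\nu\neq\sigma$ satisfies $L_q(\sigma)\le L_q(\nu)$, so
$$L_p(\sigma)-L_p(\nu)\le L_{p-q}(\sigma)-L_{p-q}(\nu)\le\|p-q\|_1\,d(\sigma,\nu).$$
Thus $\varepsilon^-(\delta)\le\|p-q\|_1$. $\square$

### 3.3. Distributions with Little Mass on the Median

Both original bounds are now proved. As a complement, when $p(\sigma^\star)$ is too small for Theorem 3.1, the adversary can draw mass proportionally from the whole of $p$.

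**Proposition 3.3.** *For all metrics $d,m$, all $p\in\mathcal M^1_+(\mathfrak S_n)$ and all $\delta>0$,*
$$\varepsilon^\star_{m,p,T}(\delta)\le\frac{2\varepsilon^-(\delta)}{1+\varepsilon^-(\delta)}.$$
*If $m=d$, the same inequality holds with $\varepsilon^+$ in place of $\varepsilon^-$.*

The proof is in Appendix A. In particular, $\varepsilon^-\le\varepsilon^\star\le2\varepsilon^-$ always holds. The second assertion shows that, under the convention $\frac12\|p-q\|_1$, Theorem 3.1 needs no hypothesis on $p(\sigma^\star)$.

## 4. Numerical Examples

Two exact computations show that changing the attack matters. Neither is needed for the proofs. Rankings are written as words, best item first.

### 4.1. Beyond the Kendall Tau

Take $n=3$ and the normalized Spearman footrule $d(\sigma,\nu)=\frac14\sum_i|\sigma(i)-\nu(i)|$, where $\sigma(i)$ is the rank of item $i$. Let $m=d$. On the cycle
$$ABC,\ BAC,\ BCA,\ CBA,\ CAB,\ ACB,$$
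neighbors are at distance $\frac12$, and all other pairs of distinct rankings are at distance $1$.

For $p=\frac34\mathbb 1_{ABC}+\frac14\mathbb 1_{BAC}$, the losses in this order are $\frac18(1,3,7,8,8,5)$. Thus $\sigma^\star=ABC$ and $\varepsilon^+(\frac12)=\frac12$, and Theorem 3.1 applies. Under the reversal attack $\bar q_{1/2}$, however, the losses are $\frac18(3,4,6,6,7,6)$, so $ABC$ remains the unique median.

### 4.2. Ties and Tightness for the Kemeny Consensus

Take $n=4$, $d=m=d_\tau$, $\delta=\frac13$ and
$$p=0.15\,\mathbb 1_{ABCD}+0.45\,\mathbb 1_{BACD}+0.4\,\mathbb 1_{ACDB}.$$
The *margin* of a pair is the probability that it appears in alphabetical order, minus the probability that it is inverted. Here it is $0.1$ for $AB$, $0.2$ for $BC$ and $BD$, and $1$ for the other pairs. The quantity $6(L_p(\sigma)-L_p(ABCD))$ is the total margin of the pairs that $\sigma$ inverts. Hence $\sigma^\star=ABCD$, and the far rankings are those with at least two inversions.

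For $\sigma=ACDB$, the ratios defining $\varepsilon^+$ against the near rankings $ABCD$, $BACD$, $ACBD$, $ABDC$ are $0.2$, $0.3$, $0.2$, $-0.6$. Every other far ranking inverts a pair of margin $1$. Its ratio against $\sigma^\star$ is its average inverted margin, which is at least $(1+0.1+0.2+0.2)/4=0.375$. Therefore $\varepsilon^+(\delta)=0.3=2p(\sigma^\star)$.

**Reversal attack.** The attack $\bar q_\varepsilon$ is defined for $\varepsilon\le0.3$ and lowers every margin by $\varepsilon$. In this range, $BACD$ is at least as good as $ACDB$, because $0.1-\varepsilon\le0.4-2\varepsilon$. Also, $ABCD$ is better than every other far ranking. So some median is always near.

**Direct attack.** For $0.2<\varepsilon\le0.3$, moving mass $\varepsilon/2$ from $ABCD$ to $ACDB$ makes the margins of $BC$ and $BD$ negative and leaves the others positive. Then $ACDB$ is the unique median. Theorem 3.2 with $\nu=\sigma^\star$ gives the matching lower bound, so the breakdown function equals $0.2$, strictly below $\varepsilon^+(\delta)$.

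## 5. Conclusion

Once the corrupted mass is placed on the adversary's target, the upper bound on the breakdown function of the Kemeny median follows from the definition of that bound and one triangle inequality. The proof applies unchanged to medians in any finite metric space. It does not make the bounds easier to compute, since they still involve an optimization over all rankings.

## A. Proof: Bound without the Mass Condition

We prove Proposition 3.3. Let $\varepsilon$ denote either $\varepsilon^-(\delta)$ or, when $m=d$, $\varepsilon^+(\delta)$. Let $\sigma$ be a far ranking attaining the corresponding minimum. The choice $\nu=\sigma^\star$ gives $\varepsilon\ge0$. For every near $\nu$,
$$L_p(\sigma)-L_p(\nu)\le\varepsilon\,d(\sigma,\nu).$$
For $\varepsilon^-$ this is the definition. For $\varepsilon^+$ it follows from $d(\sigma^\star,\sigma)-d(\sigma^\star,\nu)\le d(\sigma,\nu)$.

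Take $\frac{\varepsilon}{1+\varepsilon}<t\le1$ and $q=(1-t)p+t\mathbb 1_\sigma$. For every near $\nu$,
$$L_q(\sigma)-L_q(\nu)\le\big((1-t)\varepsilon-t\big)\,d(\sigma,\nu)<0.$$
So $T(q)$ is far, while $\|p-q\|_1\le2t$. Letting $t$ decrease to $\frac{\varepsilon}{1+\varepsilon}$ gives the claim. $\square$
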